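# Task Assignment for the Expected F-score: Linear-Time Algorithms and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QASCA (Zheng et al., SIGMOD 2015) decides which $k$ of $n$ questions to give to a crowd worker when results are judged by F-score. It optimizes a surrogate objective in $O(uvn)$ time, where the iteration counts $u$ and $v$ are bounded only experimentally. We first solve this surrogate problem exactly in deterministic $O(n)$ worst-case time.

We then treat the true objective: the expected F-score of the best result after the worker has answered, for independent questions and a known worker model. Let $\mu$ be the expected number of questions with the target label. For a fixed F-score weight and $k\le\mu$, we come within an additive $O(1/\mu+k^{3/2}/\mu^2)$ of the optimum in time linear in the input size, and within $O(1/\mu+k^{5/2}/\mu^3)$ in polynomial time. For $\mu=\Theta(n)$ and $1\ll k\ll n$, QASCA can lose $\Omega(k/n)$, the same order as an arbitrary assignment.

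Finally, consider the balanced F-score with $\mu=\Theta(n)$, $k=\Theta(n^\gamma)$, $0<\gamma<1$, and a number of labels that may grow. Unless P = NP, the best exponent of $n$ in the loss of a polynomial-time algorithm is exactly $\max\{-1,\,5\gamma/2-3\}$.

**Keywords:** Crowdsourcing; Task Assignment; F-score; Value of Information

## 1. INTRODUCTION

In entity resolution, a requester wants to find the matching pairs among many candidates, and the output is judged by F-score. Each time a worker arrives, the crowdsourcing system must pick $k$ questions to form a Human Intelligence Task (HIT). Zheng et al. [1] proposed to pick the questions that most improve the evaluation metric, and built the QASCA system on this principle. Their main result (Theorems 2–4 of [1]) is an algorithm that finds the optimal HIT for a surrogate of F-score called F-score\*.

Two issues remain.

- **Running time.** The algorithm nests two fractional-programming loops. Its cost is $O(uvn)$, and the evidence that $uv$ is small comes from simulation.
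- **Objective.** F-score\* replaces an expected ratio by a ratio of expectations. In addition, the worker's unknown answer to each question is replaced by one random sample. No guarantee relates the chosen HIT to the HIT that is really best.

**Our solutions.** We measure a HIT by the exact expected F-score that it leads to, and call its gap to the best HIT its *loss*. Up to $O(1/\mu)$, this objective is described by one piecewise-linear function and one Gaussian variable. Both our approximation algorithms and our lower bound for large $k$ come from this description. Our contributions, for independent questions and a fixed F-score weight, are as follows.

(1) We solve the F-score\* assignment problem of [1] exactly in deterministic linear worst-case time (Theorem 3).

(2) We give a linear-time algorithm for the true objective whose loss is $O(1/\mu)$ whenever $k\le\mu^{2/3}$ (Theorem 4). The loss of QASCA can grow linearly with $k$ (Theorem 1).

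(3) We give a polynomial-time algorithm that keeps the loss at $O(1/\mu)$ up to $k=\mu^{4/5}$ (Theorem 5).

(4) For the balanced F-score, $\mu=\Theta(n)$, $k=\Theta(n^\gamma)$ with $0<\gamma<1$, and a growing number of labels, we show that the loss exponent of Theorem 5 is optimal unless P = NP (Theorem 6). For $\gamma\le2/3$, the linear-time algorithm already attains this exponent.

**Table 1: Worst-case loss for $\mu=\Theta(n)$ and $1\ll k\ll n$ ($N$ is the input size)**

| Method | Time | Loss |
|---|---|---|
| Arbitrary HIT | | $O(k/n)$ |
| QASCA [1] | $O(uvn)$ | $\Theta(k/n)$ |
| Theorem 4 | $O(N)$ | $O(1/n+k^{3/2}/n^2)$ |
| Theorem 5 | polynomial | $O(1/n+k^{5/2}/n^3)$ |

Section 2 states the problem, and Section 3 analyzes its objective. Section 4 presents the algorithms and Section 5 the lower bound. Section 6 reviews earlier work, and Section 7 concludes. All proofs are in the Appendix.

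## 2. THE TASK ASSIGNMENT PROBLEM

### 2.1 Question Model

Each question has one of $\ell$ labels, one of which is the *target*. Question $i$ has the target label with probability $p_i$, written $Q^c_{i,1}$ in [1]. Let $T$ be the random set of such questions. We write $|p|=\sum_ip_i$, and assume $\mu=|p|>0$.

Fix the weight $\alpha\in(0,1)$ and put $\beta=1-\alpha$. If the set $R$ is returned as the target questions, its expected F-score and its F-score\* are

$$F(p,R)=\mathbb E\,\frac{|T\cap R|}{\alpha|R|+\beta|T|},\qquad F^*(p,R)=\frac{\sum_{i\in R}p_i}{\alpha|R|+\beta|p|},$$

with $0/0=0$. Let $G(p)=\max_RF(p,R)$ and $G^*(p)=\max_RF^*(p,R)$.

A worker $w$ may be given questions from a set $S^w$. If she answers question $i$, Bayes' rule changes $p_i$ to a random posterior $P_i\in[0,1]$ with $\mathbb EP_i=p_i$. Its law has at most $\ell$ atoms and is determined by her confusion matrix [1, Section 5.3]. As in [1], the worker model is taken as given and different questions are independent.

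The input consists of $p$ and these laws. Its size $N$ is $n$ plus the total number of atoms, so $N=O(n)$ for fixed $\ell$.

**Remarks:** Constants in $O(\cdot)$ may depend on $\alpha$. Linear-time bounds count arithmetic operations, comparisons, and integer parts of polynomially bounded numbers. Polynomial-time statements refer to rational input in the Turing model.

### 2.2 Task Assignment

An *assignment* is a set $X\subseteq S^w$ with $|X|=k\ge1$. Let $P^X$ be the vector with entries $P_i$ for $i\in X$ and $p_i$ otherwise.

**DEFINITION 1.** *The value of an assignment is $V(X)=\mathbb E\,G(P^X)$. Its loss is $\max_{X'}V(X')-V(X)$.*

QASCA draws one sample $Q^w_{i,1}$ of each $P_i$ and treats it as certain. It then maximizes $G^*(P^X)$ for these fixed numbers. We call this last step the *surrogate problem*.

**EXAMPLE 1.** *Let $\alpha=1/2$, and let the worker be error-free and eligible for all questions. One fifth of the questions have $p_i=1/2$, and the rest have $p_i=1/8$. Asking a question of the first kind is more useful. However, a question of the second kind whose sample happens to be 1 looks more useful still, so QASCA fills the HIT with such questions.*

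**THEOREM 1.** *In Example 1, if $k\to\infty$ and $k=o(n)$, the assignment of QASCA has loss $\Omega(k/n)$ with probability $1-o(1)$.*

## 3. EVALUATING THE EXPECTED F-SCORE

### 3.1 Threshold Functions

For real $\lambda$, define

$$\varphi_\lambda(x)=(x-\alpha\lambda)_+-\beta\lambda x,\qquad \Phi(\lambda;p)=\sum_i\varphi_\lambda(p_i).$$

For $x\in[0,1]$, the function $\varphi_\lambda(x)$ is convex, nonincreasing and 1-Lipschitz in $\lambda$, and $\varphi_1(x)\le0$. For $\lambda\in[0,1]$, it is 1-Lipschitz in $x$.

Since $\Phi(\lambda;p)=\max_R\{\sum_{i\in R}p_i-\lambda(\alpha|R|+\beta|p|)\}$, the number $G^*(p)$ is the least nonnegative root of $\Phi(\cdot\,;p)$. This restates Theorem 2 of [1].

We now average over the worker's answers. Define

$$g_i(\lambda)=\mathbb E\varphi_\lambda(P_i)-\varphi_\lambda(p_i),\qquad g_X=\sum_{i\in X}g_i,\qquad A_X(\lambda)=\mathbb E\,\Phi(\lambda;P^X)=A_\emptyset(\lambda)+g_X(\lambda).$$

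Let $\lambda_X=\min\{\lambda\ge0:A_X(\lambda)\le0\}\in[0,1]$, and let $\lambda^*$ be the maximum of $\lambda_X$ over assignments.

Because $\mathbb EP_i=p_i$, each $g_i$ is 1-Lipschitz with values in $[0,1]$, and $A_X$ is convex with slopes in $[-n,-\beta\mu]$. Hence $-A_X$ has an inverse $\psi_X:\mathbb R\to\mathbb R$. It is increasing, convex and $1/(\beta\mu)$-Lipschitz, with $\psi_X(0)=\lambda_X$. Writing $\psi=\psi_\emptyset$, we have

$$\psi_X(y)=\psi\big(y+g_X(\psi_X(y))\big).\tag{1}$$

### 3.2 A Gaussian Formula

Let $\xi$ be a standard normal variable with distribution function $\mathcal N$. Put

$$\bar k=\min\{k,\mu\},\qquad\kappa=\frac k{\beta\mu},\qquad v_i(c)=\operatorname{Var}\varphi_c(P_i),\qquad\sigma_X(c)^2=\sum_{i\in X}v_i(c).$$

**THEOREM 2.** *Let $X$ be an assignment.*

*(i) $V(X)=\lambda_X+O\big((1+\sqrt{\bar k})/\mu\big)$.*

*(ii) If $\kappa\le1/2$, then for every $c\in[0,1]$,*

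$$V(X)=\mathbb E\,\psi_X\big(\sigma_X(c)\,\xi\big)+O\Big(\frac{1+\sqrt k\,|c-\lambda_X|}{\mu}\Big).$$

By (1), $\lambda_\emptyset\le\lambda_X\le\lambda_\emptyset+\kappa$. So part (i) shows that every assignment has loss $O(k/\mu)$. Part (ii) identifies what $\lambda_X$ misses: since $\psi_X$ is convex, variance in the answers has a value of its own.

## 4. ONLINE ASSIGNMENT ALGORITHMS

### 4.1 F-score\*: Pruning Algorithm

At $\lambda=\lambda^*$, the $k$ largest gains $g_i(\lambda)$ form an assignment that maximizes $\lambda_X$. We keep an interval containing $\lambda^*$. Each round permanently removes a constant fraction of the remaining breakpoints and questions.

**THEOREM 3.** *For arbitrary finitely supported laws of the $P_i$ on $[0,1]$, with no condition on their means, an assignment maximizing $\lambda_X$ can be found deterministically in $O(N)$ time. In particular, the surrogate problem can be solved exactly in $O(n)$ worst-case time.*

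The second statement follows by taking point masses, for which $\lambda_X=G^*(P^X)$.

### 4.2 F-score: Frontier Algorithm

If we freeze all gains and variances at $\lambda^*$, each assignment is summarized by a mean and a standard deviation. The objective increases in both. The algorithm therefore lists a few assignments along the mean–variance frontier and returns the best one.

**THEOREM 4.** *An assignment with loss $O\big(1/\mu+\bar k^{3/2}/\mu^2\big)$ can be found deterministically in $O(N)$ time.*

### 4.3 F-score: Linearization Algorithm

Freezing ignores how the gains change as the threshold fluctuates. Once the mean and variance are fixed, the leading part of this effect is additive over questions, so a linear program can optimize it.

**THEOREM 5.** *An assignment with loss $O\big(1/\mu+\bar k^{5/2}/\mu^3\big)$ can be found deterministically in polynomial time.*

## 5. HARDNESS OF TASK ASSIGNMENT

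Each error term in Theorem 5 hides an interaction between pairs of questions. These interactions can encode a graph.

**THEOREM 6.** *Let $\alpha=1/2$. Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Consider instances with $\mu\ge n/6$ and $n^\gamma/20\le k\le n^\gamma$. Unless P = NP, no deterministic polynomial-time algorithm has loss*

$$O\big(n^{\max\{-1,\;5\gamma/2-3\}-\varepsilon}\big)$$

*on all of them. This holds even if all posteriors arise from one confusion matrix on $O(n^\varepsilon)$ labels.*

On these instances, Theorem 5 achieves the same bound with $\varepsilon=0$. Theorem 4 does so when $\gamma\le2/3$.

## 6. RELATED WORK

**Task Assignment:** The closest work is QASCA [1]. Berardi et al. [2] rank documents for human validation by their expected gain in a metric such as F-score. We know of no earlier loss guarantee or hardness result for Definition 1.

**Fractional Programming:** Dinkelbach's method, which [1] uses, needs $O(\log(nM))$ subproblems on 0–1 ratios with integer coefficients bounded by $M$ [3]. Eppstein and Hirschberg [4] select a fixed-size subset of maximum weighted average in linear time. Their items are decreasing linear functions of a parameter, whereas our gains are piecewise linear and need not be monotone or convex. Theorem 3 adapts their approach, which belongs to the prune-and-search tradition of Megiddo [5].

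**Evaluation Metrics:** For fixed probabilities and rational $\alpha$, Ye et al. [6] compute $G(p)$ in quadratic time. Dai and Li [7] and Wang and Dai [8] approximate it through reciprocal moments. Inequality (3) below is a variant of their bounds, which we reprove in the form we need. These papers choose the result, and do not choose which questions to ask.

**Stochastic Selection:** Heckerman et al. [9] used the central limit theorem to estimate the value of a set of tests. Searching a mean–variance frontier is a known device in stochastic routing [10]. Mehta et al. [11] give algorithms and hardness results for selecting random variables with large expected order statistics, including a reduction that encodes edges as support points. Our gadget is in that spirit, but uses finite differences to cancel the low-order terms.

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that the surrogate problem of QASCA is solvable in worst-case linear time. We have also shown that the true objective can be optimized, in the same time, with a loss that does not grow with $k$ as long as $k\le\mu^{2/3}$.

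Our results are theoretical and concern one HIT at a time. For bounded $k$, a loss of $O(1/\mu)$ is automatic, so Theorems 4 and 5 matter for growing batches. Three questions remain: (1) whether Theorem 6 holds with two labels; (2) whether the loss of Theorem 5 is attainable in linear time; (3) how to plan several HITs jointly.

# APPENDIX

## A. PROOF FOR THEOREM 1

We use Theorem 2(i), which is proved independently in Appendix B.

At $\lambda=1/2$, the function $\varphi$ maps $0,\frac18,\frac12,1$ to $0,-\frac1{32},\frac18,\frac12$. Thus $\lambda_\emptyset=1/2$. Changing $k$ coordinates moves the root by $O(k/n)$, so all roots below equal $1/2+o(1)$.

An optimal solution of the surrogate problem consists of $k$ largest sampled gains at the optimal root. Up to $o(1)$, this gain is $17/32$ for a question with $p_i=1/8$ and sample 1, and at most $3/8$ for every other question. With probability $1-o(1)$ there are at least $k$ questions of the former kind. The chosen set $X$ then contains only questions with $p_i=1/8$.

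The true gains $g_i(1/2)$ are $3/32$ for $p_i=1/8$ and $4/32$ for $p_i=1/2$. So an assignment $X'$ of questions with $p_i=1/2$ has $A_{X'}(\lambda_X)=(1/32-o(1))k$. Since $A_{X'}$ is $n$-Lipschitz, $\lambda_{X'}-\lambda_X=\Omega(k/n)$. Theorem 2(i) gives $V(X')-V(X)=\Omega(k/n)-O(\sqrt k/n)$. □

## B. PROOF FOR THEOREM 2

We use the following consequence of [12, Theorem 1.1]. Let $Y_i$ be independent and centered, with $|Y_i|\le1$ and total variance $\sigma^2>0$. Then every 1-Lipschitz function $h$ satisfies

$$\Big|\mathbb Eh\Big(\sum Y_i\Big)-\mathbb Eh(\sigma\xi)\Big|\le\frac{\sum\mathbb E|Y_i|^3}{\sigma^2}\le1.\tag{2}$$

For $\sigma=0$ the left side is zero.

**Replacing $G$ by $G^*$.** Let $p$ be any probability vector with $|p|\ge2$. Put $a=\alpha|R|/\beta$ and $T_i=|T\setminus\{i\}|$. Then

$$F(p,R)=\frac1\beta\sum_{i\in R}p_i\,\mathbb E\frac1{a+1+T_i}.$$

By Jensen's inequality, each expectation is at least $1/(a+|p|+1)$. It is at most

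$$\int_0^1x^a\,\mathbb Ex^{T_i}\,dx\le\int_0^1e^{-(a+|p|-p_i)(1-x)}dx\le\frac1{a+|p|-1}.$$

Since $F^*\le1$, it follows that

$$|F(p,R)-F^*(p,R)|\le2/|p|.\tag{3}$$

This is trivial for $|p|<2$.

We have $\operatorname{Var}|P^X|=\sum_{i\in X}\operatorname{Var}P_i\le\bar k\le\mu$, so $\Pr(|P^X|<\mu/2)\le4/\mu$. With $L=G^*(P^X)$, (3) therefore gives $|V(X)-\mathbb EL|\le8/\mu$.

**Part (i).** When $|P^X|\ge\mu/2$, the slopes of $\Phi(\cdot\,;P^X)$ are at most $-\beta\mu/2$. Hence $|L-\lambda_X|\le2|\Phi(\lambda_X;P^X)|/(\beta\mu)$. The variable $\Phi(\lambda_X;P^X)$ has mean zero and variance at most $\bar k$. The remaining event contributes at most $4/\mu$.

**Part (ii).** Let $Z(\lambda)=\Phi(\lambda;P^X)-A_X(\lambda)$. Since $\Phi(L;P^X)=0$, we have $L=\psi_X(Z(L))$. The random function $Z$ has Lipschitz constant at most

$$\Lambda=\Big|\sum_{i\in X}(P_i-p_i)\Big|+\sup_\theta\Big|\sum_{i\in X}\big(\mathbf 1_{\{P_i>\theta\}}-\Pr(P_i>\theta)\big)\Big|.$$

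To bound the supremum, symmetrize with random signs, condition on the $P_i$, and sort them. The supremum becomes the maximum of a $k$-step simple random walk. By Doob's $L^2$ inequality, $\|\Lambda\|_2=O(\sqrt k)$.

Also $|Z(L)|\le|Z(0)|+\Lambda\le2\Lambda$, so $\|L-\lambda_X\|_2=O(\sqrt k/\mu)$. By Cauchy–Schwarz and $k\le\mu$,

$$\mathbb E|Z(L)-Z(c)|\le\|\Lambda\|_2\,\|L-c\|_2=O\big(1+\sqrt k\,|c-\lambda_X|\big).$$

Finally, apply (2) to $Z(c)$, and use that $\psi_X$ is $1/(\beta\mu)$-Lipschitz. □

## C. PROOF FOR THEOREM 3

We use linear-time selection [13] and the following result [14]. Given a multiset of $m$ points in the plane, one can deterministically find, in $O(m)$ time, a subsample of constant size that gives the fraction of points in every closed halfplane to within $1/100$. Identify a line with its two coefficients. The subsample then estimates, at every $\lambda$, the fraction of lines that are at least, or at most, any given value.

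**State.** The function $\Psi=\max_XA_X$ is continuous and nonincreasing, and $\Psi(1)\le0$. For $\lambda\ge0$, we have $\lambda<\lambda^*$ if and only if $\Psi(\lambda)>0$. If $\Psi(0)=0$, every assignment is optimal.

Otherwise we maintain an interval $I=[a,b]$, initially $[0,1]$, with $\Psi(a)>0\ge\Psi(b)$. Each question in $S^w$ is *accepted*, *rejected* or *active*. Let $m$ be the number of active questions, and let $k'$ be $k$ minus the number accepted. The invariant is that, for every $\lambda\in I$, some maximizer of $A_X(\lambda)$ consists of the accepted questions and $k'$ active ones.

Consider the terms $(x-\alpha\lambda)_+$ that occur in $A_\emptyset$ or in a non-rejected gain. Call such a term *live* if $x/\alpha$ is interior to $I$, and let $h$ count the live terms. All other terms are affine on $I$. We merge them into one affine function per active question and one for everything else.

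A *test* evaluates $\Psi$ at a point of $I$ and shrinks $I$ accordingly. By selection, it costs $O(m+h+1)$. Given a multiset of points, a test at the median of those interior to $I$ at least halves their number.

**One round.** Suppose $m+h\ge200$. If $h\ge m/100$, test at the median live breakpoint. This halves $h$.

Otherwise $m\ge100$, and at least $0.99m$ active gains are lines on $I$. Assume first that $k'\le m/2$.

1. Compute the subsample of these lines and test at all its crossings. The subsample is now totally ordered on $I$.
2. Choose a member $z$ such that at least $3/4$ of the subsample is $\ge z$ and at least $1/4$ is $\le z$ on $I$.
3. Use seven median tests so that at most $m/100$ lines cross $z$ in the interior of $I$.

At least $(0.74\cdot0.99-0.01)m\ge0.72m$ lines are now $\ge z$ throughout $I$. Likewise, at least $0.22m$ are $\le z$ throughout $I$. Reject $\lceil m/10\rceil$ of the latter. Each rejected line is dominated on $I$ by at least $0.6m\ge k'$ remaining lines, so the invariant holds.

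If $k'>m/2$, apply the same step to the functions $-g_i$ with quota $m-k'$, and accept instead of rejecting.

**Termination.** Each round costs $O(m+h)$ and reduces $m+h$ by a constant factor, so the total cost is $O(N)$. Once $m+h<200$, test at all live breakpoints and then at all crossings of active lines. The best $k'$ active questions are now the same throughout $I$.

The resulting $X$ has $A_X=\Psi$ on $I$. Thus $A_X>0$ on $[0,\lambda^*)$, and $\lambda_X=\lambda^*$. This value is the root of an affine function on $I$. □

## D. PROOF FOR THEOREM 4

Compute $X^\circ$ with $\lambda_{X^\circ}=\lambda^*$ by Theorem 3. If $\kappa>1/2$, return it. In that case $\bar k=\Theta(\mu)$, and Theorem 2(i) gives the required bound. From now on let $\kappa\le1/2$ and $\eta=1+k^{3/2}/\mu$, so that $\eta\le1+\sqrt k$.

**Reduction to two parameters.** Put

$$m_X=g_X(\lambda^*),\quad\sigma_X=\sigma_X(\lambda^*),\quad d_X=\lambda^*-\lambda_X,\quad H(m,\sigma)=\mathbb E\,\psi(m+\sigma\xi).$$

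The function $H$ is $1/(\beta\mu)$-Lipschitz in each argument. It is nondecreasing in $m$ and, by convexity of $\psi$, in $\sigma\ge0$. By (1),

$$|\psi_X(y)-\psi(y+m_X)|\le\kappa\,|\psi_X(y)-\lambda^*|\le\kappa\big(d_X+|y|/(\beta\mu)\big).\tag{4}$$

With Theorem 2(ii), this gives

$$V(X)=H(m_X,\sigma_X)+O(\eta/\mu)\quad\text{whenever }d_X=O(\sqrt k/\mu).\tag{5}$$

A maximizer of $V$ satisfies the condition in (5), by Theorem 2(i).

So does any $X$ that maximizes $H(m_X,\sigma_X)$ to within $O(\eta/\mu)$. Indeed, $H(m_X,\sigma_X)=\psi(m_X)+O(\sqrt k/\mu)$ for all $X$, and $\psi(m_{X^\circ})=\lambda^*$. Hence $\psi(m_X)\ge\lambda^*-O(\sqrt k/\mu)$. Taking $y=0$ in (4) gives $d_X\le O(\sqrt k/\mu)+d_X/2$.

It therefore suffices to maximize $H(m_X,\sigma_X)$ to within $O(\eta/\mu)$.

**Rounding.** Let $K=\min\{\lceil\sqrt k\rceil,\lceil\mu/k\rceil\}$ and $\rho=\lceil\sqrt k\rceil/K$. Then $\rho\le2\eta$, $Kk\le2n$ and $K^3\le8n$. Set

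$$a_i=\lfloor k\,g_i(\lambda^*)\rfloor/k,\qquad b_i=\big\lfloor K\sqrt{v_i(\lambda^*)}\big\rfloor^2/K^2.$$

The integer square roots are read from a table of size $O(K^2)$. Write $a(X)$ and $b(X)$ for the sums over $X$. Then $0\le m_X-a(X)\le1$. By the triangle inequality in $\ell_2$, also $0\le\sigma_X-\sqrt{b(X)}\le\rho$.

In $O(n)$ time, radix sort the questions into at most $K+1$ lists, each with constant $b_i$ and sorted by $a_i$. Store prefix sums.

For a multiple $t$ of $1/k$ in $[0,2K^2]$, let $X_t$ consist of $k$ questions with the largest scores $a_i+tb_i$. It can be taken to be a union of list prefixes. The scores are polynomially bounded multiples of $1/(kK^2)$. So binary search for the $k$-th score finds the prefix lengths and $b(X_t)$ in $O(K\log^2n)$ time. The set $X_{2K^2}$ maximizes $b$.

**The frontier.** For each $j=0,\dots,K$, let $\tau=(j\rho)^2$, and skip $j$ if $b(X_{2K^2})<\tau$. We find an assignment $Y_j$ such that

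$$b(Y_j)\ge\tau,\qquad a(Y_j)\ge a(X)-2\ \text{ for every assignment }X\text{ with }b(X)\ge\tau.\tag{6}$$

If $b(X_0)\ge\tau$, take $Y_j=X_0$. Otherwise, bisect to find $t$ and $t'=t+1/k$ with $b(X_t)<\tau\le b(X_{t'})$. Transform $X_t$ into $X_{t'}$ by exchanging one pair of questions at a time.

No exchange lowers the $t'$-score, so each lowers the $t$-score by at most $1/k$. Every intermediate set is therefore within 1 of the maximum $t$-score.

Let $Y_j$ be the first set with $b\ge\tau$, and let $Y$ be its predecessor. If $b(X)\ge\tau$, then

$$a(Y)\ge a(X)-1+t\big(b(X)-b(Y)\big)\ge a(X)-1.$$

Also $a(Y_j)\ge a(Y)-1$. This proves (6). All the $Y_j$ together take $O(K^2\log^3n+Kk)=O(n)$ time.

Let $H_j=H(a(Y_j),j\rho)$. By monotonicity, $H(m_{Y_j},\sigma_{Y_j})\ge H_j$. For any $X$, taking $j=\lfloor\sqrt{b(X)}/\rho\rfloor$ gives $H_j\ge H(m_X,\sigma_X)-O(\eta/\mu)$. It remains to estimate each $H_j$ to within $O(\eta/\mu)$ and return the best $Y_j$.

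**Evaluation.** Replace $\xi$ by a sum of $K^2$ independent signs divided by $K$. By (2), this changes $H_j$ by at most $\rho/(\beta\mu)$. The arguments of $\psi$ now lie in $[-5k,5k]$. Rounding them to integers costs $O(1/\mu)$.

By bucketing the $p_i$, compute $A_\emptyset(\lambda)$ for all $\alpha\lambda\in\{0,1/n,\dots,1\}$ in $O(n)$ time. On either side of this range, $A_\emptyset$ is affine. One merging pass then tabulates $\psi$ at the required integers to within $O(1/n)$.

Each estimate is a binomial average of $K^2+1$ table entries. The total cost is $O(K^3)=O(n)$. □

## E. PROOF FOR THEOREM 5

If $\kappa>1/2$, return $X^\circ$ as in Appendix D. Assume $\kappa\le1/2$.

Consider integer pairs $(m,s)$ with $0\le m\le k$, $1\le s\le k$ and $c:=\psi(m)\le1$. Say that $X$ *fits* $(m,s)$ if

$$|g_X(c)-m|\le5\qquad\text{and}\qquad|\sigma_X(c)^2-s|\le5.$$

**Linearization.** Let $X$ fit $(m,s)$, and put $\sigma=\sqrt s\ge1$. Then $|A_X(c)|\le5$, so $|c-\lambda_X|=O(1/\mu)$. Also $|\sigma_X(c)-\sigma|\le5$. By Theorem 2(ii),

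$$V(X)=\mathbb E\,\psi_X(\sigma\xi)+O(1/\mu).$$

Define $h(u)=g_X(\psi(m+u))-m$. Then $|h(u)|\le5+\kappa|u|$ and $-A_X(\psi(m+u))=u-h(u)$. Integrating the difference of tail probabilities, with the substitution $\lambda=\psi(m+u)$, gives

$$\mathbb E\psi_X(\sigma\xi)-\mathbb E\psi(m+\sigma\xi)=\int\Big[\mathcal N\Big(\frac{h(u)-u}\sigma\Big)-\mathcal N\Big(\frac{-u}\sigma\Big)\Big]\psi'(m+u)\,du.$$

Expand the bracket to first order in $h(u)$. The linear term integrates to $\mathbb E[\psi'(m+\sigma\xi)\,h(\sigma\xi)]$.

Every point $z$ between the two arguments of $\mathcal N$ has $|z|\ge|u|/(2\sigma)-5$, and $|\mathcal N''(z)|=O(e^{-|z|})$. So the remainder is at most

$$O\Big(\frac1\mu\Big)\int\frac{(5+\kappa|u|)^2}{\sigma^2}\,e^{-|u|/(2\sigma)}\,du=O\Big(\frac{1+\kappa^2\sigma}\mu\Big).$$

Put $Y=m+\sigma\xi$, and define

$$w_i=\mathbb E\big[\psi'(Y)\,g_i(\psi(Y))\big],\qquad C_{m,s}=\mathbb E\big[\psi(Y)-m\,\psi'(Y)\big].$$

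We have shown that every $X$ fitting $(m,s)$ satisfies

$$V(X)=C_{m,s}+\sum_{i\in X}w_i+O\big(1/\mu+k^{5/2}/\mu^3\big).\tag{7}$$

Here $0\le w_i\le1/(\beta\mu)$. The numbers $w_i$ and $C_{m,s}$ are Gaussian integrals of piecewise-affine functions with $O(N)$ rational pieces. They can be computed to within $1/(k\mu)$ in polynomial time, and this error is absorbed in (7).

**Algorithm.** For each pair $(m,s)$, maximize $\sum w_ix_i$ over $x\in[0,1]^{S^w}$ subject to

$$\sum x_i=k,\qquad\Big|\sum x_ig_i(c)-m\Big|\le2,\qquad\Big|\sum x_iv_i(c)-s\Big|\le2.$$

If this program is feasible, an optimal vertex has at most three fractional coordinates. Round them while preserving their sum. The resulting assignment fits $(m,s)$, and its objective drops by $O(1/\mu)$. Among these assignments, return the one with the largest $C_{m,s}+\sum_{i\in X}w_i$.

Let $X^*$ maximize $V$, and take $m=\lfloor g_{X^*}(\lambda_{X^*})\rfloor$. By (1), $0\le\lambda_{X^*}-c\le1/(\beta\mu)$. Hence $c\le1$ and $|g_{X^*}(c)-m|\le1+\kappa\le2$. With $s=\max\{1,\lceil\sigma_{X^*}(c)^2\rceil\}$, the set $X^*$ is feasible for the program. Applying (7) to $X^*$ and to the output proves the theorem. □

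## F. PROOF FOR THEOREM 6

We reduce from CLIQUE and INDEPENDENT SET [15], given a graph on $\nu$ vertices and a size $2\le t\le\nu$. Let $n_0=\nu^C$, where $C$ is a sufficiently large integer depending on $\gamma$ and $\varepsilon$. Asymptotics are for $\nu\to\infty$, and constants may depend on $C$. Since $\alpha=1/2$, we have $\varphi_{2\theta}(x)=(x-\theta)_+-\theta x$.

### F.1 The Gadget

Give each vertex $j$ a set $E_j$ of exactly $\nu$ *coordinates*: its incident edges, padded with private coordinates. Number the coordinates $e=1,2,\dots$; there are at most $\nu^2$ of them.

For an integer $r\ge1$, let $M=(r+3)\nu^2$ and $u_e=(r+3)(e-1)+1$. Define

$$d_e(u_e+s)=(-1)^s\binom{r+2}s2^{-r-2}\qquad(0\le s\le r+2),$$

and $d_e=0$ elsewhere. These functions have disjoint supports, and each is orthogonal to all polynomials of degree at most two.

Let $U$ be uniform on $\{1,\dots,M\}$. Define $U_j$ on the same set by

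$$\Pr(U_j=u)=\frac1M\Big(1+\sum_{e\in E_j}d_e(u)\Big).$$

This is a probability law with the same mean as $U$. The second difference of a hinge function is a tent function, so

$$\mathbb E(U_j-z)_+=\mathbb E(U-z)_++\frac1M\sum_{e\in E_j}\chi(z-u_e),\tag{8}$$

where

$$\chi(z)=2^{-r-2}\sum_{s=0}^r(-1)^s\binom rs\big(1-|z-s-1|\big)_+.$$

The function $\chi$ is nonzero, bounded by 1 in absolute value, and supported on $[0,r+2]$.

### F.2 The Exponent $5\gamma/2-3$, for $\gamma>4/5$

**Instance.** Take $r=C$, and set

$$B=\lceil n_0^\gamma/t\rceil,\quad k=tB,\quad\sigma=\lceil9\sqrt k/32\rceil,\quad\omega=\nu^{-5},\quad\delta=\omega\sigma/n_0.$$

For each vertex $j$, put $B$ questions in $S^w$ whose posterior is $1$ or $1/4+\delta U_j$, each with probability $1/2$. Their common prior is $5/8+o(1)$. Outside $S^w$, put $n_0$ questions with $p_i=1$ and $b$ questions with $p_i=1/8$.

Let $\bar A(\theta)$ be the value of $A_X(2\theta)$ when every $U_j$ is replaced by $U$. It does not depend on $X$. Choose $b$ so that $|\bar A(1/4)+\sigma|\le1$.

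The two outside groups contribute $1/2$ and $-1/32$ per question to $\bar A(1/4)$, and $|S^w|=o(n_0)$. Thus $b\sim16n_0$, $n\sim17n_0$ and $\mu\sim3n_0$. The conditions on $\mu$ and $k$ hold.

Suppose $X$ contains $x_jB$ questions of vertex $j$, so that $x\in[0,1]^\nu$ and $\sum x_j=t$. Define

$$y_e=\sum_{j:\,e\in E_j}x_j\le2,\qquad\tau=\frac{B\omega}{2Mn_0},\qquad\zeta(z)=\frac{\bar A(1/4+\delta z)}\sigma.$$

By (8), for all real $z$,

$$\frac{A_X(1/2+2\delta z)}\sigma=\zeta(z)+\tau\sum_ey_e\,\chi(z-u_e).\tag{9}$$

**The objective.** We apply Theorem 2(ii) with $c=1/2$. By (9), $A_X(1/2)=O(\sqrt k)$, so $|\lambda_X-1/2|=O(\sqrt k/n)$.

Each $\varphi_{1/2}(P_i)$ is within $O(\delta M)$ of a variable uniform on $\{1/2,-1/16\}$, whose standard deviation is $9/32$. Hence $\sigma_X(1/2)=\sigma+O(1)$, and $V(X)=\mathbb E\psi_X(\sigma\xi)+O(1/n)$.

Since $\Pr(\psi_X(\sigma\xi)>\lambda)=\mathcal N(A_X(\lambda)/\sigma)$, and the functions $\chi(\cdot-u_e)$ have disjoint supports,

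$$V(X)=\mathrm{const}+2\delta\sum_e\int\Big[\mathcal N\big(\zeta(z)+\tau y_e\chi(z-u_e)\big)-\mathcal N(\zeta(z))\Big]dz+O(1/n).\tag{10}$$

Here and below, "const" does not depend on $X$. We expand (10) to second order in $\tau$.

*Linear term.* On $[0,M]$, the only non-affine part of $\bar A(1/4+\delta z)$ is $(k\delta/2)\,\mathbb E(U-z)_+$. With $\{z\}$ denoting the fractional part,

$$\mathbb E(U-z)_+=\frac{(M-z)(M-z+1)+\{z\}(1-\{z\})}{2M}.$$

So for fixed $z$, the map $s\mapsto\zeta(z+s)$ agrees with a quadratic polynomial $q$ at the integers $s$ with $z+s\in[0,M]$. On that range, $q'$ and $q''$ are $O(n\delta/\sigma)=O(\omega)$.

By the chain rule, the $r$-th derivative of $\mathcal N'\circ q$ is $O(\omega^{r/2})$, and hence so is its $r$-th difference. The formula for $\chi$ now gives

$$\int\chi(z-u_e)\,\mathcal N'(\zeta(z))\,dz=O(\omega^{r/2}).$$

*Quadratic term.* On $[0,M]$ we have $\zeta=-1+O(1/\sigma+\omega M)=-1+O(\nu^{-3})$. Also $\tau\le\omega$. So the second derivative in the Taylor remainder is $\mathcal N''(-1)+O(\nu^{-3})$, where $\mathcal N''(-1)>0$.

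Put $W(x)=\sum_ey_e^2$ and $c_1=\mathcal N''(-1)\int\chi^2>0$. Summing over at most $\nu^2$ coordinates,

$$V(X)=\mathrm{const}+\delta\tau^2\Big(c_1W(x)+O\big(\nu^2\omega^{r/2}/\tau+1/\nu\big)\Big)+O(1/n).$$

For large $C$ we have $\tau\ge\nu^{-C}$, so the inner error is $o(1)$. Moreover,

$$\delta\tau^2=\Omega\big(k^{5/2}n^{-3}\nu^{-21}\big)\gg1/n+n^{5\gamma/2-3-\varepsilon}.$$

**Decoding.** The function $W$ is convex. Its maximum over $\{x\in[0,1]^\nu:\sum x_j=t\}$ is therefore attained at the indicator of a $t$-set $J$, where it equals $\nu t+2\,\mathrm{edges}(J)$. Every such indicator corresponds to an assignment.

If a $t$-clique exists, an assignment with the stated loss has $W(x)\ge\nu t+t(t-1)-o(1)$. Otherwise every assignment has $W(x)\le\nu t+t(t-1)-2$. Computing $W(x)$ thus decides CLIQUE.

### F.3 The Exponent $-1$, for $\gamma\le4/5$

The error in Theorem 2 is too large for this case, so we expand $F$ directly.

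**Instance.** Take $r=1$, so that $M=4\nu^2$. Let $k=\lceil n_0^\gamma\rceil\ge\nu$ and $\pi=\nu^{-10}$. The set $S^w$ contains:

- for each vertex $j$, one question with posterior $1/8+Z_j$, where $Z_j=0$ with probability $1-\pi$, and otherwise $Z_j=\pm U_j/(16M)$ with an independent fair sign;
- $k-t$ *fillers*, whose posterior is uniform on $\{1/8,7/24\}$ and whose prior is $5/24$.

Outside $S^w$, put $n_0$ questions with $p_i=1$ and $n_0$ with $p_i=1/4$. Also put some *low* questions, all with $p_i=1/8$ except for one with $p_i\le1/8$.

Suppose $X$ omits $f$ fillers. It then contains a set $J$ of $t+f$ vertex questions, so $f\le\nu$. Let $S_J=\sum_{j\in J}Z_j$.

Both posteriors of a filler have $\varphi_{1/2}=-1/32$, and its prior has $\varphi_{1/2}=-1/32-1/48$. Hence

$$\Phi:=\Phi(1/2;P^X)=\Phi_*-f/48-S_J/4,$$

where $\Phi_*$ does not depend on $X$. Choose the low questions so that $\Phi_*=\frac3{16}-\frac9{20}\cdot\frac{151}{128}$. There are $14n_0+O(k)$ of them. Thus $n\sim16n_0$ and $\mu\sim3n_0$, and the conditions on $\mu$ and $k$ hold.

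Every outcome $p'$ of $P^X$ satisfies

$$\Phi=O(\nu),\qquad|p'|=3n_0+O(k),\qquad v:=\sum_ip'_i(1-p'_i)=\tfrac{55}{32}n_0+O(k).$$

**Expanding $F$.** Fix $p'$ and $R$, and put

$$D=|R|+|p'|=\Theta(n),\quad Y=|T\cap R|,\quad y=\mathbb EY,\quad v_R=\operatorname{Var}Y,\quad\Delta=|T|-|p'|.$$

Then $F(p',R)/2=\mathbb E[Y/(D+\Delta)]$. We use the identity

$$\frac1{D+\Delta}=\frac1D-\frac\Delta{D^2}+\frac{\Delta^2}{D^3}-\frac{\Delta^3}{D^4}+\frac{\Delta^4}{D^4(D+\Delta)}.$$

Independence gives $\mathbb E[Y\Delta]=v_R$, $\mathbb E[Y\Delta^2]=yv+O(n)$, $\mathbb E[Y\Delta^3]=O(n^2)$ and $\mathbb E\Delta^4=O(n^2)$. Also $0\le Y\le D+\Delta$. Therefore

$$\frac{F(p',R)}2=\frac yD+\frac{yv/D-v_R}{D^2}+O(n^{-2}).\tag{11}$$

Call $i$ *misplaced* if $p'_i>1/4$ and $i\notin R$, or if $p'_i<1/4$ and $i\in R$. Let $\mathrm{def}(R)$ be the sum of $|p'_i-1/4|$ over the misplaced questions. Each of them contributes at least $1/24$, and

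$$\frac yD=\frac14+\frac{\Phi-\mathrm{def}(R)}D.$$

The second term of (11) is $O(1/n)$. Comparing with a set that misplaces nothing shows that an optimal $R$ has $\mathrm{def}(R)=O(\nu)$. Correcting its $O(\nu)$ misplaced questions removes the term $-\mathrm{def}(R)/D$ and changes the rest of (11) by $O(\nu^2/n^2)$.

Up to that error, we may assume that $R$ consists of all questions above $1/4$ and $j$ questions equal to $1/4$, with $0\le j\le n_0$. Then $D=D_j+O(k)$, where $D_j=4n_0+j$, and $v_R=3j/16+O(k)$. Substituting into (11),

$$\frac{F(p',R)}2=\frac14+\frac{\Phi-3/16}{D_j}+\frac{151\,n_0}{128\,D_j^2}+O(\nu k/n^2).$$

The main term is convex in $1/D_j$, so it is largest at $j=0$ or $j=n_0$. These two values coincide when $\Phi=\Phi_*$. With $\Gamma(z)=\max\{z/4,z/5\}=(9z+|z|)/40$, we obtain

$$V(X)=\mathrm{const}+\frac2{n_0}\,\mathbb E\,\Gamma\big(-f/48-S_J/4\big)+O(\nu k/n^2).\tag{12}$$

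If $f\ge1$, the expectation in (12) is at most $-1/240+O(\nu\pi)$. If $f=0$, it equals $\mathbb E|S_J|/160\ge0$.

**Encoding the edges.** For $j\ne j'$, expand $\mathbb E|U_j-U_{j'}|$ in the perturbations $d_e$.

- Terms with one perturbation vanish, because $\mathbb E|u-U|$ is quadratic in $u\in\{1,\dots,M\}$.
- Terms with $d_e$ and $d_{e'}$ for $e\ne e'$ vanish, because $|u-u'|$ is affine on the two supports.
- The values of $d_e$ are $(1,-3,3,-1)/8$, so $\sum_{u,u'}d_e(u)d_e(u')|u-u'|=-3/16$.

Hence

$$\mathbb E|U_j-U_{j'}|=\mathrm{const}-\frac3{16M^2}\,\mathbf 1_{\{j,j'\text{ adjacent}\}}.$$

Let $|J|=t$, and condition on which $Z_j$ are nonzero. The cases with at most one nonzero term contribute a constant to $\mathbb E|S_J|$. Given exactly two, the conditional mean is $\big(2\,\mathbb EU+\mathbb E|U_j-U_{j'}|\big)/(32M)$. The cases with three or more contribute $O(\nu^3\pi^3)$. Thus

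$$\mathbb E|S_J|=\mathrm{const}-\frac{3\pi^2(1-\pi)^{t-2}}{512\,M^3}\,\mathrm{edges}(J)+O(\nu^{-27}).$$

The coefficient of $\mathrm{edges}(J)$ has order $\nu^{-26}$. For large $C$, we have $\nu^{-26}/n\gg\nu k/n^2+n^{-1-\varepsilon}$.

By (12), whenever an independent $t$-set exists, any assignment with loss $O(n^{-1-\varepsilon})$ has $f=0$ and an independent $J$. This decides INDEPENDENT SET.

### F.4 One Confusion Matrix

Each construction uses at most $\nu+1$ distinct posterior laws. Each law has $O(\nu^2)$ atoms, all positive, and a mean in $(0,1)$.

For a law with atoms $x_a$, masses $\pi_a$ and mean $\bar p$, split $[0,1]$ into intervals $I_a$ of lengths $\pi_ax_a/\bar p$. The worker's possible answers are the $O(\nu^3)$ cells of the common refinement of these partitions.

Under the target label, she gives answer $I$ with probability $|I|$. Create one non-target label for each law. Under it, she gives answer $I\subseteq I_a$ with probability

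$$|I|\cdot\frac{\bar p\,(1-x_a)}{(1-\bar p)\,x_a}.$$

These probabilities sum to one. A question with prior $\bar p$ on the target and $1-\bar p$ on this label has posterior $x_a$ with probability $\pi_a$, by Bayes' rule.

Padding with unused labels or answers makes the matrix square. It has $O(\nu^3)=O(n^\varepsilon)$ labels for large $C$, and all the data are rationals computable in polynomial time. □
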